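# Average effects in Cox regression models with arbitrary time-varying coefficients: minimax rates for continuous covariates and a conditional computational barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Cox model with $p$ bounded covariates whose coefficients are measurable functions of time with bounded $\ell_1$ norm. Under the usual bounds on the baseline hazard and the at-risk probability, we ask what is gained by assuming that the coefficients are smooth.

For covariates whose conditional laws in the risk set have bounded Fisher information, we estimate all cumulative and average effects at the rate $\{\log(2p)/n\}^{1/2}$, with neither smoothness nor sparsity. This rate is optimal even for constant coefficients. For i.i.d. covariates and at most polynomial $p$, finite Fisher information is also necessary, and uniform covariates cost a factor of exact order $\log n/\log\log n$.

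The estimator takes time $n^{O(1)}p^{O(\log n/\log\log n)}$. For sparse $\alpha$-Hölder coefficients, a nondegenerate covariance matrix and $\log p\le n^{1/2}$, the exponent of $p$ drops to $O(1/\alpha)$. If sparse parities with noise are hard to detect, both exponents are optimal up to constant factors when $(\log p)^2\le n\le p$ and binary nuisance covariates are allowed. No polynomial-time estimator is then uniformly consistent without smoothness.

*Keywords:* Cox regression model, high-dimensional data, variable selection, semi-varying coefficient model, balancing weights, minimax rate, sparse parity

## 1. Introduction

In survival analysis the effect of a covariate often changes during follow-up. The usual way to allow for this is the Cox model with hazard function

$$\lambda_0(t)\exp\{g^\top(t)X(t)\},\qquad g=(g_1,\dots,g_p)^\top. \tag{1}$$

When $p$ is large, we want to know which coefficients vanish, which are constant, and how large the effects are.

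Honda and Härdle [11] proved selection consistency for group SCAD and adaptive group Lasso estimators in (1). They assume twice differentiable coefficients, and with $n^{1/5}$ basis functions they need $p=o(n^{3/10})$. They expect a larger $p$ to require much stronger assumptions. Their Remark 2 also notes that they obtain only a nonparametric rate for the constant part of a coefficient. Honda and Yabe [12] treat much larger $p$ under sparsity, a restricted eigenvalue condition and the same smoothness. For polynomial $p$ and bounded sparsity, their rate for both the constant and the nonconstant parts is $n^{-2/5}(\log n)^{1/2}$. See also [15] and [24].

For fixed $p$, cumulative and constant coefficients can be estimated at the root-$n$ rate ([16], [17], [21]). Those methods first estimate $g$ locally, so they too need smoothness. In Aalen's additive model [1], by contrast, cumulative coefficients are estimated without smoothing.

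We determine what smoothness contributes to the estimation of cumulative and average effects in (1). Throughout, the covariates and $|g(t)|_1$ are bounded, and the baseline hazard and at-risk probability satisfy the usual bounds.

1. **Rates.** Let $g$ be merely measurable. For all covariates with bounded conditional Fisher information in the risk set, we attain the rate $\{\log(2p)/n\}^{1/2}$ simultaneously. No better rate is possible in the ordinary Cox model with one relevant covariate. Thresholding then selects variables and identifies constant coefficients when the signals exceed this rate.

2. **The covariate law.** For i.i.d. covariates and at most polynomial $p$, this rate is attainable if and only if the Fisher information is finite. For uniform covariates, which are used in the simulations of [11], the minimax rate has the additional factor $\log n/\log\log n$. For finitely supported covariates there is no uniformly consistent estimator.

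3. **Computation.** Our running time has exponent $O(\log n/\log\log n)$ in $p$. For sparse $\alpha$-Hölder coefficients and a nondegenerate covariance matrix, the exponent is $O(1/\alpha)$. We give a reduction from detecting sparse parities with noise. Under the standard hardness hypothesis for that problem, both exponents are optimal up to constant factors when $(\log p)^2\le n\le p$.

Thus, under the Fisher information condition, smoothness does not change the minimax rate. Under the hardness hypothesis, it is what makes that rate attainable in polynomial time in sparse models.

There are three restrictions. The covariates whose effects we report must have a continuous component, although the others may be arbitrary. Signals are measured through cumulative effects rather than $L_2$ norms. Finally, the lower bounds on running time are conditional and use binary nuisance covariates. The reduction itself is unconditional.

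Our estimator uses each risk set as the nodes of a formula for numerical differentiation. The underlying identity is that of average derivative estimation (Härdle and Stoker [9]). The weights are minimax balancing weights, for which the closest reference is Hirshberg and Wager [10]. Predictable weights appear in [1] and in the local independence tests of [7]. The special feature of (1) is that one set of weights works for every value of $g(t)$, so $g(t)$ need not be estimated.

For the lower bounds we use priors on fine partitions, as in [19] and [20], and a modulus of continuity for mixtures, as in [18]. Reductions of the kind used here go back in statistics to [2]. The encoding of parities by latent variables is known for graphical models [6].

Section 2 gives the assumptions and estimators, and section 3 gives the main theorems, which are proved in section 4. Section 5 shows that smoothness cannot be dropped in the second model of [11], where the coefficients depend on an index variable. The lemmas and propositions are proved in section 6. We report no numerical study.

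We write $|v|_1$, $|v|$ and $|v|_\infty$ for the $\ell_1$, Euclidean and maximum norms, $\partial_j$ for $\partial/\partial x_j$, and $\mathsf E_n$ for a sample mean. The positive constants $c$ and $C$ may change between lines. Unless stated otherwise, they depend only on the constant $B$ below.

## 2. Assumptions and estimators

The study period is $[0,1]$. Let $Y$ be the minimum of the failure time, the censoring time and 1, and let $\delta$ indicate an observed failure. Put
$$N(t)=\delta\,\mathbf I(Y\le t),\qquad Z(t)=\mathbf I(Y\ge t).$$
We observe $n$ i.i.d. copies of $(Y,\delta,X(\cdot))$ and write $\bar N=n^{-1}\sum_iN_i$. One constant $B$ serves in all the assumptions. We take it larger than an absolute constant, so that the models in our lower bounds are admissible.

**Assumption A:**

(i) For some filtration, $Z_i$ and $X_i$ are predictable, the $N_i$ have no common jumps, and
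$$M_i(t)=N_i(t)-\int_0^tZ_i(u)\lambda_0(u)e^{g^\top(u)X_i(u)}du$$
are martingales.

(ii) The functions $g$ and $\lambda_0$ are Borel measurable, and for every $t$,
$$|X(t)|_\infty\le1,\quad |g(t)|_1\le B,\quad B^{-1}\le\lambda_0(t)\le B,\quad \mathsf E\{Z(t)\mid X(t)\}\ge B^{-1}.$$

The bound on $g$ is weaker than the bound on $\sum_j\sup_t|g_j(t)|$ in [11]. In particular, the set of relevant covariates may change arbitrarily with time.

Let $F(t)=\mathsf E N(t)$. Its density lies between two positive constants. Our targets are

$$G_j(t)=\int_0^tg_j\,dF,\qquad \beta_j=\frac{G_j(1)}{F(1)},\qquad \nu_j=\sup_t|G_j(t)-\beta_jF(t)|. \tag{2}$$

The cumulative effect $G_j$ determines $g_j$ almost everywhere once $F$ is known. The number $\beta_j=\mathsf E\{g_j(Y)\mid\delta=1\}$ is the average effect of Xu and O'Quigley [23], taken over the observed failures. It is also the constant part in Remark 2 of [11], with $dF$ in place of $dt$. The function $g_j$ is a.e. constant exactly when $\nu_j=0$, and its value is then $\beta_j$.

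Let $J\subset\{1,\dots,p\}$ index the covariates of interest. The loss is
$$\|\hat G-G\|_J=\max_{j\in J}\sup_t|\hat G_j(t)-G_j(t)|.$$

For a law $Q$ on $[-1,1]$, let $I(Q)$ be the least constant such that
$$\Big(\int u'\,dQ\Big)^2\le I(Q)\int u^2\,dQ\qquad\text{for all }u\in C^1[-1,1],$$
with $I(Q)=\infty$ if there is none. This is the Fisher information for location. It is finite exactly when $Q$ has a density $f$ that is absolutely continuous on $\mathbb R$ with $\int (f')^2/f<\infty$, and it then equals this integral ([14], Chapter 4). Rescaled beta laws with both parameters above 2 are examples.

Let $Q_{jt}$ be the conditional law of $X_j(t)$ given the other components of $X(t)$ and $Z(t)=1$. We require one of the following conditions for all $j\in J$ and all $t$.

**Assumption X1:** $\mathsf E\{I(Q_{jt})\mid Z(t)=1\}\le B$.

**Assumption X2:** Almost surely, $Q_{jt}$ has a density on $[-1,1]$ that is at least $B^{-1}$ and has total variation at most $B$.

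**Assumption X3:** Almost surely, $Q_{jt}$ dominates $B^{-1}$ times Lebesgue measure on some interval of length $B^{-1}$.

In these three cases we set $d_k=1$, $d_k=k$ and $d_k=C_0^k$, respectively, where $C_0=C_0(B)\ge1$ comes from Lemma 1. We also set
$$\eta_n=\Big\{\frac{\log(2p)}n\Big\}^{1/2},\qquad \kappa_n=\frac{\log(1/\eta_n)}{\log\log(1/\eta_n)},$$
and assume that $\eta_n\le1/16$.

We now define the estimator. For $w\in\mathbb R^n$ and a differentiable function $f$, put

$$b_{jt}(w,f)=\frac1n\sum_{i=1}^nZ_i(t)\{w_if(X_i(t))-\partial_jf(X_i(t))\}. \tag{3}$$

If $f(x)=e^{g^\top(t)x}$, then $\partial_jf=g_j(t)f$. Hence $b_{jt}(w,f)=0$ means that the weight of a subject failing at $t$ has conditional mean $g_j(t)$.

Choose a degree $k\ge1$ and a Borel function $\tilde g$ with $|\tilde g(t)|_1\le B$, which we call the pilot. Put $\lambda_n=\eta_n/d_k$. For a multi-index $a$, write $x^a=\prod_lx_l^{a_l}$. Let $w_j(t)=(w_{1j}(t),\dots,w_{nj}(t))^\top$ minimize

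$$\Psi_{jt}(w)=\max_{|a|_1\le k}2^{-|a|_1}\big|b_{jt}(w,e^{\tilde g^\top(t)x}x^a)\big|+\frac{\lambda_n}n\sum_{i=1}^nw_i^2 \tag{4}$$

subject to $|w|_\infty\le1/\lambda_n$. The minimizer is unique and depends continuously on $\tilde g(t)$ and $(Z_i(t),X_i(t))_{i\le n}$. It is therefore predictable. Our estimator is

$$\hat G_j(t)=\frac1n\sum_{i=1}^n\int_0^tw_{ij}(u)\,dN_i(u). \tag{5}$$

Let $\hat\beta_j$ be $\hat G_j(1)/\bar N(1)$ truncated to $[-B,B]$, with $0/0=0$, and let $\hat\nu_j=\sup_t|\hat G_j(t)-\hat\beta_j\bar N(t)|$.

The weights are needed only at failure times. Each problem (4) is a convex quadratic program involving at most $(k+1)p^k$ monomials, so (5) takes time $n^{O(1)}p^{O(k)}$. Running times refer to data read to $O(\log(np))$ bits, and we suppress rounding in the notation. The proofs need the convex programs to be solved only to within $1/n$.

The next assumption is used only in the results that name it.

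**Assumption H($\alpha$):** Here $0<\alpha\le1$.

(i) $|g(t)-g(u)|_1\le B|t-u|^\alpha$ for all $t,u$.

(ii) At most $s=\lfloor n^{\alpha/12}\rfloor$ of the functions $g_j$ are nonzero.

(iii) The smallest eigenvalue of $\mathrm{Var}\{X(t)\}$ is at least $B^{-1}$ for all $t$.

Under this assumption we use a *local pilot*. Divide $[0,1]$ into $\lceil n^{1/6}\rceil$ equal cells. On each cell, maximize the partial likelihood of the failures in that cell over constant vectors with $|\theta|_1\le B$, and keep the $s$ coordinates of largest absolute value. We compute this pilot from half of the sample and (5) from the other half.

## 3. Main theorems

Theorems 1 and 2 concern rates of convergence, and Theorems 3 and 4 concern running times.

**Theorem 1.** *Suppose that Assumption A and one of Assumptions X1–X3 hold. Take $\tilde g=0$, and let $k$ be the least positive integer with $B^k/k!\le\eta_n$. Then $\mathsf E\|\hat G-G\|_J\le Cr_n$, where*

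$$r_n=\begin{cases}\eta_n&\text{under X1},\\ \eta_n\kappa_n&\text{under X2},\\ \eta_ne^{C\kappa_n}&\text{under X3}.\end{cases}$$

*The running time is $n^{O(1)}p^{O(\kappa_n)}$.*

Even under X3, we have $r_n=\eta_n^{1-o(1)}$ as $\eta_n\to0$. In all three cases the estimator is uniformly consistent whenever $\log p=o(n)$.

Given a threshold $\tau_n$, call $g_j$ varying if $\hat\nu_j>\tau_n$. Otherwise call it a nonzero constant if $|\hat\beta_j|>\tau_n$, and zero if not.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\mathsf E\max_{j\in J}\big(|\hat\beta_j-\beta_j|+|\hat\nu_j-\nu_j|\big)\le Cr_n.$$
*Suppose also that, for $j\in J$, every nonconstant $g_j$ has $\nu_j>2\tau_n$ and every nonzero constant $g_j$ has $|\beta_j|>2\tau_n$. Then all coefficients in $J$ are classified correctly with probability at least $1-Cr_n/\tau_n$.*

**Remark 1.** Under X1, this gives the parametric rate for the constant components that is sought in Remark 2 of [11], although with a different estimator. A coefficient $b\psi(t)$ of fixed shape is classified correctly once $|b|/\eta_n\to\infty$. A rapidly oscillating coefficient can have a large $L_2$ norm and a small cumulative effect, so our signal condition and those of [11] and [12] are not nested.

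For the lower bounds, fix a law $P$ on $[-1,1]$. Let $\mathcal M(P)$ be the set of models satisfying Assumption A with two further properties:

- The covariates are time-independent and have i.i.d. components with law $P$.
- Given $X=x$, the censoring time is independent of the failure time and has a time-constant hazard $h_C(x)$. The function $h_C$ is $C^1$, and it and its first partial derivatives are bounded by $B$.

With $J=\{1,\dots,p\}$, put
$$R_n(P)=\inf_{\hat G}\sup_{\mathcal M(P)}\mathsf E\|\hat G-G\|_J.$$

**Theorem 2.** *Suppose that $\eta_n\to0$. The constants below may also depend on $P$ and, in (iii), on the bound for $\log p/\log n$.*

(i) *We have $R_n(P)\ge c\eta_n$, even if the coefficients are restricted to be constant with at most one nonzero. If $I(P)<\infty$, then $R_n(P)\asymp\eta_n$.*

(ii) *If $\log p=O(\log n)$ and $I(P)=\infty$, then $R_n(P)/\eta_n\to\infty$.*

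(iii) *If $\log p=O(\log n)$ and $P$ is uniform on $[-1,1]$, then*
$$R_n(P)\asymp\Big\{\frac{\log(2p)}n\Big\}^{1/2}\frac{\log n}{\log\log n}.$$

(iv) *If $P$ has finite support, then $R_n(P)\ge c$.*

In a sparse model, any positive Hölder exponent allows a bounded degree.

**Theorem 3.** *Suppose that Assumptions A, H($\alpha$) and one of X1–X3 hold, and that $\log p\le n^{1/2}$. Use the local pilot and $k=\lceil12/\alpha\rceil$. Then*
$$\mathsf E\|\hat G-G\|_J\le Cd_k\eta_n,$$
*and the running time is $n^{O(1)}p^{O(1/\alpha)}$.*

To show that these running times cannot be substantially reduced, we use the *$k$-parity problem* in dimension $d$. One observes i.i.d. examples $(V,L)$, where $V$ is uniform on $\{-1,1\}^d$, and must distinguish two cases.

- In the *independent case*, $L$ is a uniform sign independent of $V$.
- In the *planted case*, there is an unknown set $S$ of size $k$, and $L$ is $\chi_S(V)=\prod_{l\in S}V_l$ with its sign independently reversed with probability $1/4$.

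**Theorem 4.** *Let $3\le k<p$ and $0\le\alpha\le1$, and put*
$$\beta=\tfrac18\tanh^k(n^{-5\alpha}/k).$$
*There are a model $\mathsf M_1$ and a finite family of models $\mathcal M_0$ with the following properties.*

(i) *All these models satisfy Assumptions A and X1 with $J=\{1\}$. Their baseline hazards are constant. Their covariates are time-independent and uncorrelated, with variances in $[1/8,1]$, and $X_2,\dots,X_p$ are binary. Moreover,*
$$\sum_j\sup_t|g_j(t)|\le1,\qquad |g(t)-g(u)|_1\le2|t-u|^\alpha\quad(t\ne u).$$

(ii) *$\mathsf M_1$ is the ordinary Cox model with $g=(\beta,0,\dots,0)^\top$. In every model of $\mathcal M_0$, we have $g_1=0$, and exactly $k$ coefficients are nonzero.*

(iii) *A randomized polynomial-time map sends $n$ examples of the $k$-parity problem in dimension $p-1$ to $n$ survival observations. In the independent case, the output is a sample from $\mathsf M_1$. In every planted case, its law is within total variation distance $11/n$ of a mixture of the sample laws of $\mathcal M_0$.*

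Hence a rule that decides whether $X_1$ is relevant also solves the parity problem. The following hypothesis is standard in learning theory. The best known algorithms take time $d^{\Omega(k)}$ ([8], [22]), and the corresponding lower bound is a theorem for statistical query algorithms [3].

**Hypothesis SP:** There are constants $c_0>0$ and $k_0$ such that, whenever $k_0\le k(d)\le\log d$, no randomized algorithms running in time $d^{c_0k}$ solve the $k$-parity problem with error probabilities at most $1/3$ for all large $d$.

**Corollary 2.** *Assume Hypothesis SP. Let $p\to\infty$, let $n=n_p$ satisfy $(\log p)^2\le n\le p$, and take $J=\{1\}$. Measure an estimator of $G_1(1)$ by its worst-case mean absolute error. There are constants $c_1,\alpha_0>0$, depending only on $c_0$ and $k_0$, such that the following hold.*

(i) *Under A and X1, no polynomial-time estimator has error tending to zero.*

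(ii) *Under A and X1, no estimator running in time $p^{c_1\log n/\log\log n}$ has error at most $n^{-1/5}$ for all large $p$.*

(iii) *Under A, X1 and H($\alpha$), with fixed $\alpha\le\alpha_0$, no estimator running in time $p^{c_1/\alpha}$ has error at most $n^{-1/5}$ for all large $p$.*

In this range, Theorems 1 and 3 give error $O(\eta_n)=O(n^{-1/4})$. Their exponents are therefore optimal up to constant factors.

**Remark 2.** The match extends to other accuracies. Under X1, Proposition 1 below gives error $C(\eta_n+B^k/k!)$ in time $n^{O(1)}p^{O(k)}$. Conversely, the proof of Corollary 2 shows that error $(2k)^{-k}/400$ suffices to solve the $k$-parity problem. We do not know whether the barrier persists when every covariate is continuous.

## 4. Proofs of Theorems 1–4

We first state four lemmas and three propositions, whose proofs are in section 6. Write $\mu_t(dx)=\mathsf P\{Z(t)=1,\ X(t)\in dx\}$.

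**Lemma 1.** *Suppose that A and one of X1–X3 hold. Fix $t$, $j\in J$, $k\ge1$ and $|\theta|_1\le B$. There is a function $w^*$ such that*
$$\int (w^*)^2d\mu_t\le Cd_k^2\qquad\text{and}\qquad\int w^*f\,d\mu_t=\int\partial_jf\,d\mu_t$$
*for all $f(x)=e^{\theta^\top x}\varphi(x)$, where $\varphi$ is a polynomial of degree at most $k$.*

**Lemma 2.** *Suppose that A holds. Let $W(t)=\sum_i\int_0^tK_i\,dM_i$, where the $K_i$ are predictable and $|K_i|\le1$, and let $\langle W\rangle$ be its predictable variation. Then for $x>0$,*
$$\mathsf P\Big[\sup_t\{|W(t)|-\langle W\rangle(t)\}>x\Big]\le2e^{-x}.$$

In Lemmas 3 and 4, the covariates are time-independent with a given law, and censoring is conditionally independent of failure. Lemma 3 says that a rapidly oscillating random hazard imitates its mean.

**Lemma 3.** *Divide $[0,1]$ into $m$ equal cells. Let $H(t,x)\in[0,A]$ be a random function whose restrictions to different cells are independent. Suppose that $\mathsf EH(t,x)=h(x)$ for all $x$ and all $t$ outside a set of measure $\epsilon_0<1$. Draw $H$ once, and then draw $n$ observations with hazard $H$. Their law is within total variation distance*
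$$\frac{(nA)^2}{2m}+nA\epsilon_0$$
*of the law of $n$ observations with hazard $h$ and the same censoring.*

**Lemma 4.** *Let $h_0,\dots,h_q$ take values in $[1/2,4]$, and suppose that*
$$\mathsf E\{h_j(X)-h_0(X)\}^2\le\log(2q)/n,\qquad j=1,\dots,q.$$
*Let $\mathsf P_j$ be the law of $n$ observations with failure hazard $h_j$ and censoring hazard $5-h_j$. Then $\max_j\mathsf P_j(A_j^c)\ge1/8$ for any disjoint events $A_0,\dots,A_q$.*

**Proposition 1.** *Suppose that A and one of X1–X3 hold. For a nonrandom pilot, put $r=\sup_t|g(t)-\tilde g(t)|_1$. Then for every $k\ge1$,*
$$\mathsf E\|\hat G-G\|_J\le Cd_k\Big(\eta_n+\frac{r^k}{k!}\Big).$$

**Proposition 2.** *Suppose that A and H($\alpha$) hold and that $\log p\le n^{1/2}$. With probability at least $1-C/n$, the local pilot satisfies*
$$\sup_t|\tilde g(t)-g(t)|_1\le Cn^{-\alpha/24}.$$

By an *exponential sum* we mean a finite sum $u(x)=\sum_lc_le^{\theta_lx}$ on $[-1,1]$ with $|\theta_l|\le1$. Its *mass* is $\sum_l|c_l|$. These sums are dense in $C^1[-1,1]$, because every monomial is a $C^1$ limit of difference quotients of $\theta\mapsto e^{\theta x}$ at zero.

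**Proposition 3.** *Let $1\le q\le p$. If an exponential sum $u$ has mass at most $1/q$ and $\int u^2dP\le\log(2q)/n$, then*
$$R_n(P)\ge c\Big|\int u'\,dP\Big|.$$

We also need a bound for tilted laws. Suppose that $dQ\propto\pi\,dP$, where $\pi$ is $C^1$ and $|\log\pi|+|\pi'|\le C$. The identity $u'\pi=(u\pi)'-u\pi'$ gives

$$I(Q)\le C\{1+I(P)\}. \tag{6}$$

**Proof of Theorem 1.** Apply Proposition 1 with $r\le B$. The risk is at most $Cd_k\eta_n$, and Stirling's formula gives $k\le C\kappa_n$. The three rates and the running time follow. ∎

**Proof of Corollary 1.** Put $D=\|\hat G-G\|_J+\sup_t|\bar N(t)-F(t)|$. By Theorem 1 and the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathsf ED\le Cr_n$.

If $\bar N(1)\ge F(1)/2$, then $|\hat\beta_j-\beta_j|\le CD$. Otherwise $D\ge c$, and the same bound holds by truncation. It follows that $|\hat\nu_j-\nu_j|\le CD$. The classification is correct when all these errors are at most $\tau_n$, so Markov's inequality completes the proof. ∎

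**Proof of Theorem 2.** In $\mathcal M(P)$, the law $Q_{jt}$ is $P$ tilted in the $j$th coordinate by
$$\pi_t(x)=\exp\Big\{-\int_0^t\lambda_0(u)e^{g^\top(u)x}du-th_C(x)\Big\}.$$
Both $\log\pi_t$ and $\partial_j\pi_t$ are bounded. After enlarging $B$, Assumption X1 therefore holds if $I(P)<\infty$, by (6), and X2 holds if $P$ is uniform. Theorem 1 gives the upper bounds in (i) and (iii). We turn to the lower bounds.

(i) Take $q=p$, $h_0=1$ and $h_j(x)=e^{\eta_nx_j/2}$ in Lemma 4. These are ordinary Cox models, and $|h_j-h_0|\le\eta_n$. Their vectors $G(1)$ are at mutual $\ell_\infty$ distance at least $c\eta_n$. Let $A_j$ be the event that $\hat G(1)$ is at distance less than $c\eta_n/2$ from the $j$th vector. Lemma 4 gives risk at least $c\eta_n/16$.

For (ii) and (iii), take $q=\min\{p,\lfloor n^{1/4}\rfloor\}$ and $\eta_n'=\{\log(2q)/n\}^{1/2}$. Since $\log p=O(\log n)$, we have $\eta_n'\asymp\eta_n$.

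(ii) Fix $M>0$. Since $I(P)=\infty$ and exponential sums are dense, there is an exponential sum $u_0$ with $\int u_0^2dP\le1$ and $\int u_0'dP=M$. For large $n$, the mass of $\eta_n'u_0$ is at most $n^{-1/4}\le1/q$. Proposition 3 gives $R_n(P)\ge cM\eta_n'$, and $M$ is arbitrary.

(iii) Put $k=\lfloor\log n/(8\log\log n)\rfloor$. Let $\mathcal L_l$ be the Legendre polynomials, so that $\mathcal L_l(1)=1$ and $\int\mathcal L_l^2dP=(2l+1)^{-1}$. With sums over odd $l\le k$, define
$$\Sigma=\sum(2l+1),\qquad \varphi=\Sigma^{-1/2}\sum(2l+1)\mathcal L_l.$$
Then $\varphi$ is odd, $\int\varphi^2dP=1$ and $\varphi(1)=\Sigma^{1/2}\ge ck$. Set
$$y(x)=\frac{\sinh(x/k)}{\sinh(1/k)},\qquad u(x)=\tfrac12\eta_n'\varphi(y(x)).$$
The map $y$ is an odd bijection of $[-1,1]$ with $y'\ge1/2$. Hence $\int u^2dP\le(\eta_n')^2$ and
$$\int u'\,dP=u(1)\ge ck\eta_n'.$$

For $l\le k$, the function $y^l$ is an exponential sum of mass at most $k^l$. By the three-term recurrence, the absolute values of the coefficients of $\mathcal L_l$ sum to at most $3^l$. For large $n$, the mass of $u$ is thus at most
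$$\eta_n'(Ck)^k\le\eta_n'n^{1/8}\le1/q.$$
Proposition 3 gives the lower bound.

(iv) Consider the linear map that sends an exponential sum to its values and first derivatives at the support points of $P$. Its range is dense in a finite-dimensional space, so the map is onto. There is therefore an exponential sum with $u=0$ and $u'=1$ on the support. Rescale it to have mass one, and apply Proposition 3 with $q=1$. ∎

**Proof of Theorem 3.** Condition on the half of the sample used for the pilot, and apply Proposition 1 to the other half. On the event in Proposition 2,
$$r^k/k!\le e^Cn^{-k\alpha/24}\le e^Cn^{-1/2}\le C\eta_n.$$
The complement has probability at most $C/n$, and on it $r^k/k!\le e^{2B}$. This proves the risk bound. The pilot consists of convex programs of polynomial size, so the running time is as stated. ∎

**Proof of Theorem 4.** Let $f_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This is a symmetric density with Fisher information $\pi^2$ and variance $1/3-2/\pi^2>1/8$. Put
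$$\epsilon=\frac{n^{-5\alpha}}k,\quad \gamma=\tanh^k\epsilon=8\beta,\quad z=\int e^{\beta x}f_0(x)dx,\quad v(x)=\frac{z^{-1}e^{\beta x}-1}{\gamma}.$$
Then $\gamma\le1/27$ and $1\le z\le e^\beta$. It follows that $|v|\le1/4$, $|v'|\le1$ and $\int vf_0=0$.

*The map.* Given an example $(V,L)$, draw $(X_1,\zeta)\in[-1,1]\times\{-1,1\}$ from the density

$$\tfrac12f_0(x)\big[1+\gamma\zeta v(x)+2L\{v(x)+\gamma\zeta\}\big]. \tag{7}$$

The bracket is at least $1-1/108-2(1/4+1/27)>0$, and (7) integrates to one. Independently draw an exponential variable $E$ with rate 2. Output
$$X=(X_1,V^\top)^\top,\qquad Y=\min(E,1),\qquad \delta=\mathbf I(E\le1,\ \zeta=1).$$
This has the law of a survival observation with failure hazard $2\mathsf P(\zeta=1\mid X)$ and conditionally independent censoring with hazard $2\mathsf P(\zeta=-1\mid X)$.

*The independent case.* Averaging (7) over $L$ gives $\frac12f_0(x)\{1+\gamma\zeta v(x)\}$. Thus $X_1$ has density $f_0$ and is independent of $V$, and the failure hazard is
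$$1+\gamma v(X_1)=z^{-1}e^{\beta X_1}.$$
This is $\mathsf M_1$. Since $Y$ is independent of $X$, the law $Q_{1t}$ has density $f_0$, and (i) holds for this model.

*The planted case.* Write $\chi=\chi_S(V)$. Since $\mathsf E(L\mid V)=\chi/2$, averaging (7) gives

$$\tfrac12f_0(x)\{1+\chi v(x)\}(1+\gamma\chi\zeta). \tag{8}$$

Given $V$, the covariate $X_1$ has density $f_0(1+\chi v)$. The failure hazard is $1+\gamma\chi$, and the censoring hazard is $1-\gamma\chi$. Neither involves $X_1$.

It remains to imitate this failure hazard within (1). Keep the covariate law and the censoring just described. Divide $[0,1]$ into $m=n^3$ cells, and put
$$\psi(t)=\min\{1,\ n^5\operatorname{dist}(t,n^{-3}\mathbb Z)\}.$$
Independently on each cell, draw $\sigma$ uniformly from the vectors in $\{-1,1\}^S$ whose product is 1. On that cell, give $V_l$ the coefficient $\epsilon\psi(t)\sigma_l$ for $l\in S$. Set all other coefficients to zero, and take $\lambda_0=\cosh^{-k}\epsilon$. Let $\mathcal M_0$ consist of all the resulting models, over all $S$ and all choices of signs.

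The product of the $\sigma_l$ over a nonempty proper subset of $S$ has mean zero. Where $\psi(t)=1$, the mean hazard is therefore
$$\mathsf E_\sigma\prod_{l\in S}(1+\sigma_lV_l\tanh\epsilon)=1+\gamma\chi.$$
The set $\{\psi<1\}$ has measure $2n^{-2}$, and the hazard never exceeds 3. Lemma 3 gives total variation distance at most $9/(2n)+6/n\le11/n$. This proves (ii) and (iii).

Finally, we check (i) for $\mathcal M_0$. We have $\sum_j\sup_t|g_j(t)|=k\epsilon\le1$. Since $\psi$ vanishes at the cell boundaries,
$$|g(t)-g(u)|_1\le k\epsilon\min\{2,n^5|t-u|\}\le2|t-u|^\alpha.$$
The hazards do not involve $X_1$, so $Q_{1t}$ has density $f_0(1+\chi v)$, and (6) gives X1. The marginal density of $X_1$ is $f_0$. Since $k\ge3$, the covariate $X_1$ is uncorrelated with every $V_l$. All hazards are bounded, so A holds as well. ∎

**Proof of Corollary 2.** In $\mathsf M_1$ we have $G_1(1)=\beta(1-e^{-2})/2>2\beta/5$, whereas $G_1(1)=0$ in $\mathcal M_0$. Suppose that an estimator has mean absolute error at most $\beta/50$ in these models. Apply it to the output of the map, and report the independent case if it exceeds $\beta/5$. By Markov's inequality, this solves the parity problem with error probabilities at most $1/10+11/n$. The extra running time is at most $p^{C_1}$ for an absolute constant $C_1$. Also,
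$$\beta/50\ge n^{-5k\alpha}(2k)^{-k}/400.$$

For (i), let the estimator run in time $p^b$. Take $\alpha=0$ and a fixed $k\ge\max(3,k_0)$ with $c_0k>b+C_1+1$. Then $\beta$ is a positive constant, so an error tending to zero contradicts SP.

For (ii), take $\alpha=0$ and $k=\lfloor\log n/(10\log\log n)\rfloor$. For (iii), take $k=\lfloor1/(50\alpha)\rfloor$. In the latter case the models satisfy H($\alpha$) for large $n$, because eventually $k\le n^{\alpha/12}$.

In both cases, $\beta/50\ge n^{-1/5}$ and $k\le\log(p-1)$ for large $p$. If $\alpha_0$ is small enough, we also have $k\ge\max(3,k_0,2C_1/c_0)$. An estimator with error $n^{-1/5}$ and running time $p^{c_0k/2}$ would then contradict SP. ∎

## 5. Coefficients varying with an index variable

In [11], the model whose coefficients depend on an index variable $U$ has essentially the same theory as (1). Without smoothness the two models behave differently. At a fixed time, a risk set contains of order $n$ subjects who share one coefficient vector. At a fixed value of $U$, there is only one such subject.

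Consider the hazard
$$\exp\{g_1(U)+g_2(U)X\},$$
with no censoring before time 1. Let $\mathcal I_b$ be the class of these models with the following properties:

- $U$ is uniform on $[0,1]$, and $|X|\le1$.
- Given $U$, the law of $X$ is a translate of the density $\phi(x)=2\cos^2(\pi x)$ on $[-1/2,1/2]$.
- $g_1$ is measurable with $|g_1|\le1/2$, and $g_2\equiv b$.

The conditional variance and Fisher information of $X$ given $U$ are then fixed positive numbers.

**Theorem 5.** *For every $n$ and every test $T$ with values in $[0,1]$,*
$$\sup_{\mathcal I_0}\mathsf ET+\sup_{\mathcal I_1}\mathsf E(1-T)\ge1.$$

This is an instance of the difficulty of conditional independence testing described by Shah and Peters [20]. It has a short direct proof.

**Proof of Theorem 5.** Divide the range of $U$ into $m$ equal cells. Let $g_1$ be constant on each cell, with independent values drawn from $\phi$. For each subject, independently draw $\zeta$ from $\phi$, and write $\xi=g_1(U)$. Put $X=\xi-\zeta$ when $b=0$, and $X=\zeta-\xi$ when $b=1$. Every realization of $g_1$ gives a model in $\mathcal I_b$.

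The pair consisting of $X$ and the log hazard equals $(\xi-\zeta,\xi)$ when $b=0$, and $(\zeta-\xi,\zeta)$ when $b=1$. If the $U_i$ lie in different cells, all the $\xi_i$ and $\zeta_i$ are conditionally i.i.d., so the two samples have the same conditional law. The two mixtures are therefore within total variation distance $n^2/m$. Let $m\to\infty$. ∎

## 6. Technical proofs

**Proof of Lemma 1.** By the Riesz representation theorem, it suffices to show that

$$\Big|\int\partial_jf\,d\mu_t\Big|\le Cd_k\Big(\int f^2d\mu_t\Big)^{1/2}. \tag{9}$$

Under X1, this follows from the definition of $I(Q_{jt})$ and the Cauchy–Schwarz inequality.

In the other two cases, fix all coordinates except $x_j$. The factor $e^{\theta^\top x}$ lies in $[e^{-B},e^B]$. Expansion in Legendre polynomials gives

$$\sup_{[-1,1]}|\varphi|\le(k+1)\Big(\frac12\int_{-1}^1\varphi^2dx_j\Big)^{1/2}. \tag{10}$$

Under X2, integration by parts gives $|\int\partial_jf\,dQ_{jt}|\le C\sup|f|$. By (10) and the lower bound on the density, this is at most $Ck(\int f^2dQ_{jt})^{1/2}$.

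Under X3, Markov's inequality for polynomials gives $\sup|\partial_jf|\le Ck^2\sup|\varphi|$. By Chebyshev's extremal inequality, $\sup|\varphi|$ is at most $C^k$ times the supremum over the interval in X3. See [4] for both inequalities. Applying (10) on that interval yields
$$\Big|\int\partial_jf\,dQ_{jt}\Big|\le C_0^k\Big(\int f^2dQ_{jt}\Big)^{1/2}.$$

In both cases, integration over the other coordinates and the Cauchy–Schwarz inequality give (9). ∎

**Proof of Lemma 2.** Let $\Lambda_i=N_i-M_i$. The process
$$\exp\Big\{W(t)-\sum_i\int_0^t(e^{K_i}-1-K_i)\,d\Lambda_i\Big\}$$
is the stochastic exponential of $\sum_i\int(e^{K_i}-1)\,dM_i$. It is thus a nonnegative local martingale starting at 1. Use $e^y-1-y\le y^2$ for $|y|\le1$ and the maximal inequality for nonnegative supermartingales. Then repeat the argument with $-K_i$. ∎

**Proof of Lemma 3.** Give each subject an independent Poisson process of candidate times on $[0,1]$ with rate $A$. Accept a candidate $t$ of subject $i$ with probability $H(t,X_i)/A$, and let the first accepted candidate be the failure time. Construct the sample with hazard $h$ in the same way.

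Suppose that all candidates lie in different cells and outside the exceptional set. Given the candidates and covariates, the acceptance indicators are then independent with probabilities $h(X_i)/A$ in both constructions. The expected number of pairs of candidates sharing a cell is $(nA)^2/(2m)$. The expected number of candidates in the exceptional set is $nA\epsilon_0$. A union bound completes the proof. ∎

**Proof of Lemma 4.** Under every $\mathsf P_j$, the exit time is exponential with rate 5 and independent of $X$. The exit is a failure with probability $h_j(X)/5$. The chi-squared divergence for one observation is therefore at most
$$\mathsf E\frac{(h_j-h_0)^2}{h_0(5-h_0)}\le\frac{\log(2q)}n.$$
It follows that $\mathsf E_0(d\mathsf P_j/d\mathsf P_0)^2\le2q$.

If $\mathsf P_0(A_0^c)<1/8$, some $j\ge1$ has $\mathsf P_0(A_j)\le1/(8q)$. The Cauchy–Schwarz inequality then gives $\mathsf P_j(A_j)\le1/2$. ∎

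**Proof of Proposition 1.** Write $\eta=\eta_n$, $\lambda=\lambda_n$, $d=d_k$ and
$$\Psi^*(t)=\max_{j\in J}\Psi_{jt}(w_j(t)).$$

*Step 1: the optimal value of (4).* We show that for every $t$,

$$\mathsf E\Psi^*(t)\le Cd\eta. \tag{11}$$

Take $w_j^*$ from Lemma 1 with $\theta=\tilde g(t)$, and put $\bar w_j=w_j^*\mathbf I(|w_j^*|\le1/\lambda)$. Then

$$\int|w_j^*-\bar w_j|\,d\mu_t\le\lambda\int (w_j^*)^2d\mu_t\le Cd\eta. \tag{12}$$

The weights $Z_i(t)\bar w_j(X_i(t))$ are feasible in (4), so it suffices to bound the objective at these weights.

We use the maximal form of Bernstein's inequality ([5], Chapter 2). Consider $q$ sample means, each of i.i.d. variables bounded by $b$ and with second moment at most $\sigma^2$. Their largest absolute deviation from their expectations has mean at most

$$C\big[\sigma\{\log(2q)/n\}^{1/2}+b\log(2q)/n\big]. \tag{13}$$

For $|a|_1=l$, put $f_a(x)=e^{\tilde g^\top(t)x}x^a$ and
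$$\xi_{ja}=Z(t)(\bar w_jf_a-\partial_jf_a)(X(t)).$$
Lemma 1 and (12) give
$$|\mathsf E\xi_{ja}|\le Cd\eta,\qquad \mathsf E\xi_{ja}^2\le C(l+1)^2d^2,\qquad |\xi_{ja}|\le C(l+1)d/\eta.$$
There are at most $p^{l+1}$ such pairs $(j,a)$. By (13),
$$\mathsf E\max_{j\in J,\ |a|_1=l}|\mathsf E_n\xi_{ja}|\le C(l+1)^2d\eta.$$
Multiplying by $2^{-l}$ and summing over $l$ bounds the first term of (4).

The variable $\lambda Z(t)\bar w_j^2(X(t))$ has mean at most $Cd\eta$ and second moment at most $Cd^2$, and it is bounded by $d/\eta$. A second application of (13) bounds the penalty term and proves (11).

*Step 2: the imbalance at the true coefficient.* Put $f_t(x)=e^{g^\top(t)x}$ and $\Delta=g(t)-\tilde g(t)$, so that $|\Delta|_1\le r\le2B$. Write
$$f_t(x)=e^{\tilde g^\top(t)x}\sum_{l=0}^k\frac{(\Delta^\top x)^l}{l!}+R(x).$$
On $[-1,1]^p$ we have $|R|+|\partial_jR|\le Cr^k/k!$. The absolute values of the coefficients of $(\Delta^\top x)^l$ sum to at most $r^l$. Moreover, $|w|\le d+w^2/d$ implies that
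$$\frac1n\sum_i|w_{ij}(t)|\le d+\frac{\Psi^*(t)}\eta.$$
Consequently,

$$\max_{j\in J}|b_{jt}(w_j(t),f_t)|\le e^{2r}\Psi^*(t)+C\frac{r^k}{k!}\Big\{d+\frac{\Psi^*(t)}\eta\Big\}. \tag{14}$$

*Step 3: the estimation error.* Since $\partial_jf_t=g_j(t)f_t$,

$$\begin{aligned}\hat G_j(t)-G_j(t)={}&\frac1n\sum_i\int_0^tw_{ij}\,dM_i+\int_0^tb_{ju}(w_j(u),f_u)\lambda_0(u)\,du\\&+\int_0^tg_j(u)(\mathsf E_n-\mathsf E)\{Z(u)f_u(X(u))\}\lambda_0(u)\,du.\end{aligned} \tag{15}$$

We bound the expected $\|\cdot\|_J$ norm of each term. For the second term, (11), (14) and Fubini's theorem give $Cd(\eta+r^k/k!)$. In the third term, $|g_j|\le B$ and the remaining factor does not depend on $j$. This gives the bound $Cn^{-1/2}$.

For the first term, apply Lemma 2 with $K_i=\lambda w_{ij}$. The resulting martingale $W_j$ satisfies
$$\langle W_j\rangle(1)\le C\lambda^2\int_0^1\sum_iw_{ij}^2(u)\,du\le Cn\lambda\int_0^1\Psi^*(u)\,du.$$
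A union bound over $j$ and integration of the tail give
$$\mathsf E\max_{j\in J}\sup_t\frac{|W_j(t)|}{n\lambda}\le C\int_0^1\mathsf E\Psi^*(u)\,du+\frac{1+\log(2p)}{n\lambda}\le Cd\eta.$$
Together with (15), this proves the proposition. ∎

**Proof of Proposition 2.** Using half of the sample changes only constants, so we write $n$ for its size. Let $m\asymp n^{1/6}$ be the number of cells, and put
$$\rho=\{m\log(np)/n\}^{1/2}\le Cn^{-1/6}.$$
We may assume that $\rho\le1$, since otherwise the claim holds after enlarging $C$.

Fix a cell $\mathcal C$, and let $\theta_0$ be the value of $g$ at its midpoint. The maximizer $\hat\theta$ on this cell minimizes
$$\ell(\theta)=\frac mn\sum_i\int_{\mathcal C}\Big\{\log\sum_lZ_le^{\theta^\top X_l}-\theta^\top X_i\Big\}dN_i$$
over $|\theta|_1\le B$. Let $\bar X(t)$ be the mean of the $X_l(t)$ with weights proportional to $Z_l(t)e^{\theta_0^\top X_l(t)}$. Then

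$$\nabla\ell(\theta_0)=\frac mn\sum_i\int_{\mathcal C}(\bar X-X_i)\,dN_i. \tag{16}$$

For $|\theta|_1\le B$, the normalized weight of subject $i$ is at least $e^{-2B}Z_i/n$. Hence

$$\nabla^2\ell(\theta)\succeq e^{-4B}\Omega,\qquad \Omega=m\int_{\mathcal C}\hat V\,d\bar N, \tag{17}$$

where
$$\hat V=\frac1{2n^2}\sum_{i,l}Z_iZ_l(X_i-X_l)(X_i-X_l)^\top.$$

The integrands in (16) and (17) have bounded predictable entries. Apply Lemma 2 to each entry multiplied by $c\rho$, and take a union bound over entries and cells. With probability at least $1-1/n$, all entries of the martingale parts of $\nabla\ell(\theta_0)$ and $\Omega$ are at most $C\rho$ in absolute value.

The compensator in (16) would vanish if $g(t)=\theta_0$ throughout the cell. By H($\alpha$)(i), its entries are at most $Cm^{-\alpha}$ in absolute value. Thus

$$|\nabla\ell(\theta_0)|_\infty\le C(\rho+m^{-\alpha}). \tag{18}$$

The compensator of $\Omega$ dominates $cm\int_{\mathcal C}\hat V(t)\mathsf E_nZ(t)\,dt$. The population version of $\hat V(t)$ is
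$$V(t)=\frac12\iint(x-y)(x-y)^\top\mu_t(dx)\mu_t(dy)\succeq B^{-2}\mathrm{Var}\{X(t)\}.$$
So the eigenvalues of $V(t)\mathsf EZ(t)$ are at least $B^{-4}$.

For each $t$, apply Hoeffding's inequality to $Z$, $ZX$ and $ZXX^\top$. Except with probability $n^{-3}$, the entries of $\hat V(t)\mathsf E_nZ(t)$ are within $C\rho$ of those of $V(t)\mathsf EZ(t)$. By Fubini's theorem and Markov's inequality, the set of times at which this fails has measure at most $n^{-2}$ with probability at least $1-1/n$. On the intersection of our two events, every cell satisfies

$$v^\top\Omega v\ge c|v|^2-C\rho\qquad\text{whenever }|v|_1\le2B. \tag{19}$$

Combining $\ell(\hat\theta)\le\ell(\theta_0)$ with Taylor's formula and (17)–(19), we obtain
$$|\hat\theta-\theta_0|^2\le C(\rho+m^{-\alpha})\le Cn^{-\alpha/6}.$$
Let $\tilde\theta$ keep the $s$ largest coordinates of $\hat\theta$. It is a nearest $s$-sparse vector to $\hat\theta$, so $|\tilde\theta-\theta_0|\le2|\hat\theta-\theta_0|$. Since $\tilde\theta-\theta_0$ has at most $2s$ nonzero coordinates,
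$$|\tilde\theta-\theta_0|_1\le Cs^{1/2}n^{-\alpha/12}\le Cn^{-\alpha/24}.$$
Finally, $|g(t)-\theta_0|_1\le Bm^{-\alpha}$ on the cell. ∎

**Proof of Proposition 3.** Write $u=u_+-u_-$ by separating the positive and negative coefficients. Define
$$h_0(x)=1+\sum_{i=1}^qu_-(x_i),\qquad h_j(x)=h_0(x)+u(x_j),\quad 1\le j\le q.$$
Each $h_j$ takes values in $[1,4]$, so Lemma 4 applies. Each also has the form $\sum_lc_le^{\theta_l^\top x}$, with $c_l>0$, $|\theta_l|_1\le1$ and $1\le\sum_lc_l\le2$.

For each $j$, define a prior on $\mathcal M(P)$ as follows. Take $\lambda_0=\sum_lc_l$ and censoring hazard $5-h_j$. Independently on each of $m$ equal cells, set $g=\theta_l$ with probability $c_l/\lambda_0$. The random hazard $H$ satisfies $\mathsf EH=h_j$ and $\mathsf E\nabla_xH=\nabla h_j$. By Lemma 3, the mixture law of the sample converges in total variation to $\mathsf P_j$ as $m\to\infty$, with $n$ and $p$ fixed.

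For each realization of the prior,
$$G(1)=\int\!\!\int_0^1\nabla_xH(t,x)\exp\Big[-5t-\int_0^t\{H(t',x)-h_j(x)\}dt'\Big]dt\,P^{\otimes p}(dx).$$
The functions $H$ and $\nabla_xH$ are bounded and independent across cells. Their time integrals against bounded nonrandom functions therefore have variance $O(1/m)$. It follows that $G(1)$ converges in mean under the prior to
$$\Gamma_j=c_*\int\nabla h_j\,dP^{\otimes p},\qquad c_*=\frac{1-e^{-5}}5.$$

For $j\ge1$, the vector $\Gamma_j-\Gamma_0$ has $j$th coordinate $c_*\int u'dP$, and its other coordinates vanish. The vectors $\Gamma_0,\dots,\Gamma_q$ are thus at mutual $\ell_\infty$ distance $D=c_*|\int u'dP|$. For any estimator, the events
$$A_j=\{|\hat G(1)-\Gamma_j|_\infty<D/2\}$$
are disjoint. By Lemma 4, some $j$ has $\mathsf P_j(A_j^c)\ge1/8$. The worst-case risk is at least the average risk under the $j$th prior, whose lower limit as $m\to\infty$ is at least $D/16$. ∎

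## References

[1] O. O. Aalen, A model for nonparametric regression analysis of counting processes, Lecture Notes in Statistics 2, Springer, 1980, 1–25.

[2] Q. Berthet, P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, Proc. COLT (2013) 1046–1066.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, Proc. STOC (1994) 253–262.

[4] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, 1995.

[5] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[6] G. Bresler, F. Koehler, A. Moitra, Learning restricted Boltzmann machines via influence maximization, Proc. STOC (2019) 828–839.

[7] A. M. Christgau, L. Petersen, N. R. Hansen, Nonparametric conditional local independence testing, Ann. Statist. 51 (2023) 2116–2144.

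[8] V. Feldman, P. Gopalan, S. Khot, A. K. Ponnuswami, On agnostic learning of parities, monomials, and halfspaces, SIAM J. Comput. 39 (2009) 606–645.

[9] W. Härdle, T. M. Stoker, Investigating smooth multiple regression by the method of average derivatives, J. Amer. Statist. Assoc. 84 (1989) 986–995.

[10] D. A. Hirshberg, S. Wager, Augmented minimax linear estimation, Ann. Statist. 49 (2021) 3206–3227.

[11] T. Honda, W. K. Härdle, Variable selection in Cox regression models with varying coefficients, SFB 649 Discussion Paper 2012-061, 2012.

[12] T. Honda, R. Yabe, Variable selection and structure identification for varying coefficient Cox models, J. Multivariate Anal. 161 (2017) 103–122; arXiv:1607.05415.

[13] P. J. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964) 73–101.

[14] P. J. Huber, Robust Statistics, Wiley, 1981. (The characterization of Fisher information used here originates in [13].)

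[15] H. Lian, P. Lai, H. Liang, Partially linear structure selection in Cox models with varying coefficients, Biometrics 69 (2013) 348–357.

[16] T. Martinussen, T. H. Scheike, I. M. Skovgaard, Efficient estimation of fixed and time-varying covariate effects in multiplicative intensity models, Scand. J. Statist. 29 (2002) 57–74.

[17] S. A. Murphy, P. K. Sen, Time-dependent coefficients in a Cox-type regression model, Stochastic Process. Appl. 39 (1991) 153–180.

[18] Y. Polyanskiy, Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

[19] J. M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Statist. in Medicine 16 (1997) 285–319.

[20] R. D. Shah, J. Peters, The hardness of conditional independence testing and the generalised covariance measure, Ann. Statist. 48 (2020) 1514–1538.

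[21] L. Tian, D. Zucker, L. J. Wei, On the Cox model with time-varying regression coefficients, J. Amer. Statist. Assoc. 100 (2005) 172–183.

[22] G. Valiant, Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem, J. ACM 62 (2015) Article 13.

[23] R. Xu, J. O'Quigley, Estimating average regression effect under non-proportional hazards, Biostatistics 1 (2000) 423–439.

[24] J. Yan, J. Huang, Model selection for Cox models with time-varying coefficients, Biometrics 68 (2012) 419–428.
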